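# A Generic Large-Update Interior-Point Algorithm for Monotone Complementarity Problems over Arbitrary Proper Cones Based on Kernel Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel-based interior-point methods are formulated in terms of eigenvalues, which ties them to symmetric cones. We extend the barrier functions of a class of kernels, indexed by the probability measures on $(0,1]$, to every proper cone with a $\nu$-logarithmically homogeneous self-concordant barrier. Consider a monotone linear complementarity problem over such a cone, with a strictly feasible start in a wide neighborhood of fixed width. A suitable kernel then gives a large-update method that reduces the duality gap by a factor $\epsilon$ with $O(\sqrt{\nu}\log\frac1\epsilon)$ Newton systems, which is the small-update bound. This method uses only the gradient and the Hessian of the barrier. With the self-regular power kernel of logarithmic degree, $\sqrt\nu$ is replaced by $\sqrt{\nu\log\nu}$. With a fixed doubly exponential kernel it is replaced by $\sqrt{\nu\log\nu}\,\log\log\nu$. The same bounds hold for monotone nonlinear problems that satisfy a scaled Lipschitz condition with a fixed constant.

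**Keywords** Monotone complementarity problem · Large-update methods · Kernel functions · Nonsymmetric cones

**Mathematics Subject Classification (2020)** 90C51 · 90C33

## 1 Introduction

Let $\mathcal K$ be a proper (closed, convex, pointed and solid) cone in an $n$-dimensional Euclidean space $E$, with dual cone $\mathcal K^*$. Let $\mathcal X$ be an affine subspace with direction space $\mathcal X_0$, and let $S:\mathcal K\to E$ be monotone. We study the problem of finding $(x,s)\in\mathcal K\times\mathcal K^*$ with

$$x\in\mathcal X,\qquad s-S(x)\in\mathcal X_0^\perp,\qquad \langle x,s\rangle=0. \tag{CP}$$

A constant $S$ gives the optimality conditions of conic linear optimization. If $\mathcal X=E$, $S$ is affine and $\mathcal K$ is a symmetric cone of rank $r$, then (CP) is the monotone symmetric cone linear complementarity problem (SCLCP).

A large-update interior-point method (IPM) reduces the central path parameter by a constant factor and then recenters. With the logarithmic barrier, the classical bound for one recentering is $O(\nu)$ Newton steps, where $\nu$ is the parameter of the barrier. Small updates make the same progress in $O(\sqrt\nu)$ steps [15]. Kernel functions were introduced to narrow this gap. Peng et al. [17] and Bai et al. [2] obtained $O(\sqrt n\log n)$ steps per update for linear optimization. Vieira [22] and Lesaja and Roos [9] carried the theory over to symmetric cones, where $\nu=r$. Our starting point is the paper of Kheirfam [8], who reached $O(\sqrt r\log r)$ for the monotone SCLCP with a doubly exponential kernel whose parameters depend on $r$. By a different technique, Ai and Zhang [1] attained the order $\sqrt n$ in a wide neighborhood, and their method was extended to semidefinite and symmetric cones [10, 11]. All these methods act on the eigenvalues of a scaled product of $x$ and $s$.

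A general cone has no such eigenvalues. The path-following methods for general cones in [16, 20, 23] obtain the order $\sqrt\nu$ in narrow neighborhoods, although solvers use wider ones [3]. Potential reduction methods [4, 15, 21] need no neighborhood. Their bounds, however, contain the initial logarithmic proximity as an additive term, and this term can be of order $\nu$ in a wide neighborhood. To our knowledge, neither a theory of kernel functions nor a large-update path-following method of order $\sqrt\nu$ in a wide neighborhood has been available for general cones.

This paper provides both. We attach a kernel $\psi$ to each probability measure on $(0,1]$ and define its barrier function $\Psi$ on every proper cone. On a symmetric cone, $\Psi$ is exactly the usual function $\sum_i\psi(\lambda_i(v))$ (Theorem 5). Table 1 lists the resulting bounds (Theorems 12 and 13). They assume a constant update parameter and a strictly feasible start in a wide neighborhood of fixed width. The map $S$ is affine, or satisfies the scaled Lipschitz condition (1) with a fixed constant.

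**Table 1** Order of the number of Newton systems per large update

| Kernel | Symmetric cones, earlier work | Any proper cone, this paper |
|---|---|---|
| $\psi'(t)=\min\{p(t-t^{-3}),t\}$, $p=\Theta(\sqrt\nu)$, or a discrete variant | – | $\sqrt\nu$ |
| $\psi'(t)=t-t^{-q}$, $q\ge2$ | $q\,r^{(q+1)/(2q)}$ [2, 9, 22] | $\sqrt q\,\nu^{(q+1)/(2q)}$ |
| Doubly exponential | $\sqrt r\log r$ (tuned kernel of [8]) | $\sqrt{\nu\log\nu}\,\log\log\nu$ (a different, fixed kernel) |

Thus large updates match the order of small updates on every proper cone. We do not improve the small-update order itself. Our search direction uses the primal Hessian, so it differs from the Nesterov–Todd direction even on symmetric cones.

Several ingredients have precedents. Penalizing small complementarity products much more heavily than large ones is the idea of [1]. Faybusovich and Tsuchiya [7] treated spectral functions as integrals of logarithmic barriers; we apply such a representation to the conjugate of the kernel, viewed as a function of $t^2$. Our step is a Newton step for a Bregman proximal subproblem [5]. The alternative between a large proximal parameter and a long step also underlies the methods of [12, 13].

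Section 2 collects facts on self-concordant barriers. Section 3 introduces the barrier function and the search direction, and Section 4 states the algorithm. The kernels are studied in Section 5 and a single inner iteration in Section 6. Section 7 proves the iteration bounds, and Section 8 concludes.

## 2 Self-Concordant Barriers

Throughout, $F$ is a $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal K$. Every proper cone has one [15]. In particular, $\nu\ge1$ and $F(tx)=F(x)-\nu\log t$. For $x\in\operatorname{int}\mathcal K$ we write

$$H(x)=\nabla^2F(x),\qquad \|h\|_x=\langle H(x)h,h\rangle^{1/2},\qquad \|d\|_x^*=\langle d,H(x)^{-1}d\rangle^{1/2}.$$

The conjugate barrier is $F_*(z)=\sup_x\{-\langle x,z\rangle-F(x)\}$. We use the functions $\omega(a)=a-\log(1+a)$ for $a\ge0$ and

$$\omega_*(a)=-a-\log(1-a)\le\frac{a^2}{2(1-a)},\qquad 0\le a<1.$$

**Lemma 1** (Chapter 5 in [14], Chapter 2 in [15]) *Let $x\in\operatorname{int}\mathcal K$, $h\in E$ and $\ell=\|h\|_x$.*

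(i) *If $x+h\in\operatorname{int}\mathcal K$, then $F(x+h)-F(x)-\langle\nabla F(x),h\rangle\ge\omega(\ell)$.*

(ii) *If $\ell<1$, then $x+h\in\operatorname{int}\mathcal K$, the left-hand side in (i) is at most $\omega_*(\ell)$, and*
$$(1-\ell)^2H(x)\preceq H(x+h)\preceq(1-\ell)^{-2}H(x).$$

(iii) *$F_*$ is a barrier of the same kind for $\mathcal K^*$. At $z=-\nabla F(x)\in\operatorname{int}\mathcal K^*$ it has gradient $-x$ and Hessian $H(x)^{-1}$, and $\langle x,z\rangle=\nu$.*

For $x\in\operatorname{int}\mathcal K$ and $z\in\operatorname{int}\mathcal K^*$, the Fenchel gap is

$$\Omega(x,z)=F(x)+F_*(z)+\langle x,z\rangle .$$

It is nonnegative, convex in $z$, and zero at $z=-\nabla F(x)$.

**Lemma 2** *Let $x\in\operatorname{int}\mathcal K$, $z\in E$ and $d=z+\nabla F(x)$.*

(i) *If $z\in\operatorname{int}\mathcal K^*$ and $\Omega(x,z)\le w$, then $\|d\|_x^*\le w+\sqrt{2w}$.*

(ii) *If $\|d\|_x^*<1$, then $z\in\operatorname{int}\mathcal K^*$ and $\Omega(x,z)\le\omega_*(\|d\|_x^*)$.*

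(iii) *If $b\in\mathcal K^*$, then $\|b\|_x^*\le\langle x,b\rangle$.*

(iv) *If $\ell=\|h\|_x<1$, then $\|\nabla F(x+h)-\nabla F(x)-H(x)h\|_{x+h}^*\le\ell^2/(1-\ell)^2$.*

*Proof* By Lemma 1(iii), $\Omega(x,z)$ is the first-order Taylor remainder of $F_*$ at $-\nabla F(x)$. Applying Lemma 1 to $F_*$ gives (ii), and also $\omega(\|d\|_x^*)\le w$ in case (i). The inequality $e^a\ge1+a+a^2/2$ with $a=\sqrt{2w}$ shows that $\omega(w+\sqrt{2w})\ge w$, which proves (i).

For (iii), note that $\langle x-h,b\rangle\ge0$ whenever $\|h\|_x<1$. The vector in (iv) equals $\int_0^1(H(x+uh)-H(x))h\,du$. By Lemma 1(ii) its dual norm at $x$ is at most $\ell^2/(1-\ell)$, and passing to $x+h$ costs a factor $(1-\ell)^{-1}$. □

## 3 The Central Path

We assume that $S$ is continuously differentiable on $\operatorname{int}\mathcal K$, so that $\langle S'(x)h,h\rangle\ge0$. We also assume that a constant $L\ge1$ is known with

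$$\|S(x+h)-S(x)-S'(x)h\|_x^*\le L\langle S'(x)h,h\rangle\quad\text{for } x\in\operatorname{int}\mathcal K,\ \|h\|_x\le\tfrac14. \tag{1}$$

On the nonnegative orthant this is a scaled Lipschitz condition of the type used in [18]. Every monotone affine map satisfies (1) with $L=1$.

A pair $(x,s)\in\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K^*$ is *strictly feasible* if $x\in\mathcal X$ and $s-S(x)\in\mathcal X_0^\perp$. It is an *$\epsilon$-solution* if in addition $\langle x,s\rangle\le\epsilon$. The central path consists of the strictly feasible pairs with $s=-\mu\nabla F(x)$ for some $\mu>0$. For $0<\gamma\le1$, its *wide neighborhood* is

$$\mathcal N(\gamma)=\Big\{(x,s)\text{ strictly feasible}:\ s+\gamma\frac{\langle x,s\rangle}{\nu}\nabla F(x)\in\mathcal K^*\Big\}.$$

On the orthant this is the familiar condition $x_is_i\ge\gamma\langle x,s\rangle/n$ for all $i$. Every strictly feasible pair lies in $\mathcal N(\gamma)$ for some $\gamma>0$.

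Fix a probability measure $m$ on $(0,1]$. Integrals with respect to $m$ are taken in the variable $\sigma$. Let $x\in\operatorname{int}\mathcal K$, $s\in E$ and $\mu>0$. A *splitting* of $(x,s,\mu)$ consists of a vector $b\in\mathcal K^*$, an integrable family $z_\sigma\in\operatorname{int}\mathcal K^*$, and a measurable family of numbers $w_\sigma\ge\Omega(x,z_\sigma)$, such that

$$\frac s\mu=b+\int z_\sigma\,dm,\qquad V:=\langle x,b\rangle+\int\frac{w_\sigma}{\sigma}\,dm<\infty. \tag{2}$$

We call $V$ the *value* of the splitting. The existence of a splitting forces $s\in\operatorname{int}\mathcal K^*$, since then $\langle y,s\rangle>0$ for every nonzero $y\in\mathcal K$. Our barrier function is

$$\Psi(x,s,\mu)=\tfrac12\inf V, \tag{3}$$

where the infimum runs over all splittings.

If $s+\mu\nabla F(x)\in\mathcal K^*$, then there is the *trivial splitting*

$$z_\sigma=-\nabla F(x),\qquad w_\sigma=0,\qquad b=\frac s\mu+\nabla F(x),\qquad V=\frac{\langle x,s\rangle}{\mu}-\nu. \tag{4}$$

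Hence, with $\tau=\nu/\gamma$ and $\mu=\langle x,s\rangle/\tau$, every point of $\mathcal N(\gamma)$ satisfies $\Psi\le\tau$.

The search direction depends on a parameter $\alpha\in(0,1]$. Put $\beta_\sigma=\alpha/(\sigma+\alpha)$ and

$$T(\alpha)=\int\beta_\sigma\,dm,\qquad A(\alpha)=\frac{T(\alpha)}\alpha=\int\frac{dm}{\sigma+\alpha},\qquad T'(\alpha)=\int\frac{\sigma\,dm}{(\sigma+\alpha)^2}.$$

The function $T$ increases, $A$ and $T'$ decrease, and $\kappa:=A/T'\ge1$. We omit the argument $\alpha$ when it is clear. Given a splitting, let

$$d_\sigma=z_\sigma+\nabla F(x),\qquad g=\frac b{1+\alpha}+\int\frac{d_\sigma}{\sigma+\alpha}\,dm. \tag{5}$$

The linearized constraints define the $n$-dimensional space

$$\mathcal L_x=\{(h,h'):\ h\in\mathcal X_0,\ h'-S'(x)h\in\mathcal X_0^\perp\},$$

on which $\langle h,h'\rangle=\langle S'(x)h,h\rangle\ge0$. The *Newton system* is

$$(\Delta x,\Delta s)\in\mathcal L_x,\qquad T\,H(x)\Delta x+\frac{\Delta s}{\mu}=-\alpha g. \tag{6}$$

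Pairing the homogeneous equation with $\Delta x$ shows that it has only the zero solution. Thus (6) has exactly one solution. We measure it by the number $\delta\ge0$ given by

$$\delta^2=\|\Delta x\|_x^2+\frac{\langle\Delta x,\Delta s\rangle}{\mu T}=-\frac{\langle g,\Delta x\rangle}{A}, \tag{7}$$

and we *accept* the step if

$$16L^2\kappa\,\delta^2\le1. \tag{8}$$

In that case the new iterate is

$$x^+=x+\Delta x,\qquad s^+=s+\Delta s+R,\qquad R=S(x^+)-S(x)-S'(x)\Delta x. \tag{9}$$

To update the splitting, put

$$\rho=\nabla F(x^+)-\nabla F(x)-H(x)\Delta x+\frac R{\mu T},\qquad y_\sigma=-\nabla F(x^+)+\kappa(1-\beta_\sigma)\rho,$$

and define

$$\begin{aligned}
b^+&=\frac b{1+\alpha},\qquad z_\sigma^+=(1-\beta_\sigma)z_\sigma+\beta_\sigma y_\sigma,\\
w_\sigma^+&=(1-\beta_\sigma)\Big(w_\sigma+\langle d_\sigma,\Delta x\rangle+\tfrac23\delta^2\Big)+\tfrac19\kappa\beta_\sigma(1-\beta_\sigma)^2\delta^2 .
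\end{aligned} \tag{10}$$

## 4 Algorithm

The algorithm carries a splitting along with the iterate. Its value $V$ is an upper bound for $2\Psi$, so the infimum in (3) never has to be computed.

**Algorithm** Generic IPM for (CP)

```
Input: accuracy ε > 0; update parameter 0 < θ < 1; measure m;
       width 0 < γ ≤ 1; starting point (x⁰, s⁰) in N(γ).

x := x⁰;  s := s⁰;  τ := ν/γ;  μ := <x,s>/τ;
take the trivial splitting (4);
while <x,s> > ε do                           (outer iteration)
    b := b + θs/((1−θ)μ);   μ := (1−θ)μ;   α := 1;
    while V > 2τ do                          (inner iteration)
        solve the Newton system (6);
        if (8) holds then
            update the iterate and the splitting by (9) and (10);
            optionally, pass to any strictly feasible pair
                with a splitting of no larger value;
            α := min{2α, 1}
        else
            α := α/2
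```

Each inner iteration solves one Newton system, and we count the rejected ones as well. The optional step leaves room for line searches and other long-step heuristics. None of the bounds relies on it.

The *kernel function* of $m$ is

$$\psi(t)=\frac12\sup_{\xi<1}\Big\{t^2\xi+\int\frac{\log(1-\sigma\xi)}{\sigma}\,dm\Big\},\qquad t>0. \tag{11}$$

The point mass at $1$ gives the logarithmic kernel $\psi_c(t)=\frac{t^2-1}2-\log t$.

## 5 Properties of the Kernel Functions

### 5.1 Some Technical Results

For $\xi\le1$ define

$$U(\xi)=\int\frac{dm}{1-\sigma\xi},\qquad\text{so that}\qquad T(\alpha)=U(-1/\alpha).$$

On $(-\infty,1)$ this function increases strictly from $0$ to $U(1)\in(1,\infty]$, and $U(0)=1$. Let $\xi(t)=U^{-1}(t^2)$ if $t^2<U(1)$, and let $\xi(t)=1$ otherwise.

**Lemma 3** *The function $\psi$ is continuously differentiable, with $\psi'(t)=t\,\xi(t)$ and $\psi(1)=\psi'(1)=0$. Moreover, $\psi\ge\psi_c$, and $\psi''(t)\ge1$ whenever $t^2\ne U(1)$. In particular, $\psi(t)\ge\frac12(t-1)^2$.*

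*Proof* The expression in braces in (11) is strictly concave in $\xi$, with derivative $t^2-U(\xi)$. Its supremum is therefore its value at $\xi(t)$, which gives the first assertions. The bound $\psi\ge\psi_c$ follows from $\log(1-\sigma\xi)\ge\sigma\log(1-\xi)$.

If $t^2>U(1)$, then $\psi''(t)=1$. If $t^2<U(1)$, then $\psi''(t)=\xi+2U(\xi)/U'(\xi)$ with $\xi=\xi(t)$. Since $\sigma/(1-\sigma\xi)\le1/(1-\xi)$, we have $U'\le U/(1-\xi)$. Hence $\psi''(t)\ge2-\xi>1$. □

**Lemma 4** *For every splitting and every $h$ with $x-h\in\operatorname{int}\mathcal K$,*

$$V\ge\frac{\langle h,s\rangle}\mu-\int\frac{F(x-\sigma h)-F(x)}\sigma\,dm .$$

*Proof* The inequality $\Omega(x-\sigma h,z_\sigma)\ge0$ gives
$$w_\sigma\ge\Omega(x,z_\sigma)\ge\sigma\langle h,z_\sigma\rangle-F(x-\sigma h)+F(x).$$
Divide by $\sigma$, integrate, and add $\langle x,b\rangle\ge\langle h,b\rangle$. □

The next theorem identifies (3) with the usual kernel-based barrier function on a symmetric cone. We use the standard notation for Euclidean Jordan algebras [6]. The inner product is the trace inner product, $P$ is the quadratic representation, and $v$ is the Nesterov–Todd variance vector of $(x,s,\mu)$. The numbers $\lambda_i(v)^2$ are the eigenvalues of $P(x^{1/2})s/\mu$ (Lemma 6 in [8]).

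**Theorem 5** *Let $\mathcal K$ be a symmetric cone of rank $r$, and let $F=-\log\det$. For all $x,s\in\operatorname{int}\mathcal K$ and $\mu>0$, the infimum in (3) is attained and*

$$\Psi(x,s,\mu)=\sum_{i=1}^r\psi(\lambda_i(v)).$$

*Proof* Here $\Omega(x,z)=\langle x,z\rangle-r-\log(\det x\det z)$. Applying $P(x^{-1/2})$ to $x$ and $P(x^{1/2})$ to $s$, $b$ and $z_\sigma$ preserves splittings and their values. We may therefore assume that $x=e$ and $s/\mu=\sum_it_i^2c_i$, where $t_i=\lambda_i(v)$ and $c_1,\dots,c_r$ is a Jordan frame.

Apply Lemma 4 with $h=\sum_i\xi_ic_i$ and take the supremum over $\xi_i<1$. This gives $V\ge2\sum_i\psi(t_i)$ for every splitting.

Conversely, let $\xi_i=\xi(t_i)$ and take

$$z_\sigma=\sum_i\frac{c_i}{1-\sigma\xi_i},\qquad b=\sum_i\big(t_i^2-U(\xi_i)\big)c_i,\qquad w_\sigma=\Omega(e,z_\sigma).$$

If some $\xi_i=1$, then $U(1)<\infty$. In that case $m(\{1\})=0$, and $z_1$ may be chosen arbitrarily. We have
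$$w_\sigma=\sum_i\Big(\frac{\sigma\xi_i}{1-\sigma\xi_i}+\log(1-\sigma\xi_i)\Big),\qquad (1-\xi_i)\big(t_i^2-U(\xi_i)\big)=0.$$
Consequently,

$$V=\sum_i\Big(t_i^2\xi_i+\int\frac{\log(1-\sigma\xi_i)}\sigma\,dm\Big)=2\sum_i\psi(t_i).\qquad\square$$

For this optimal splitting, the vector $g$ in (5) tends to $\sum_it_i\psi'(t_i)c_i$ as $\alpha\to0$. The right-hand side of (6) is thus a smoothed form of the usual kernel-based one.

We return to a general cone and bound the effect of an update of $\mu$.

**Lemma 6** *Let $\tau\ge\nu$, and let a splitting of $(x,s,\mu)$ have value $V\le2\tau$. Then $\langle x,s\rangle\le6\tau\mu$. The update of $b$ and $\mu$ in the algorithm produces a splitting of value at most*

$$\bar V:=\frac{6\tau}{1-\theta}.$$

*Proof* Put $t^2=\langle x,s\rangle/(\nu\mu)$. Lemma 4 with $h=\xi x$, logarithmic homogeneity and Lemma 3 give $V\ge2\nu\psi(t)\ge\nu(t-1)^2$. Hence

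$$\langle x,s\rangle/\mu\le(\sqrt\nu+\sqrt V)^2\le(1+\sqrt2)^2\tau\le6\tau .$$

The update adds the same element $\frac\theta{1-\theta}\frac s\mu$ of $\mathcal K^*$ to $b$ and to $s/\mu$, so it preserves (2). The new value is at most $2\tau+6\tau\theta/(1-\theta)\le\bar V$. □

### 5.2 Three Kernels

**Power kernels.** Let $p\ge1$, $q>1$ and $a=2/(q+1)$. Let $m$ be the distribution of $B/p$, where $B$ has the $\mathrm{Beta}(a,1-a)$ distribution. The $k$th moment of $B$ is $a(a+1)\cdots(a+k-1)/k!$. The binomial series and analytic continuation give $U(\xi)=(1-\xi/p)^{-a}$. Therefore

$$\psi'(t)=\min\{p(t-t^{-q}),\,t\}, \tag{12}$$

$$T'(\alpha)=\frac{ap\,(p\alpha)^{a-1}}{(1+p\alpha)^{a+1}}\ge\frac{ap}4(p\alpha)^{a-1}\qquad\text{for }p\alpha\le1. \tag{13}$$

For $p=1$ this is the self-regular kernel $\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1}$ [2, 17].

**A doubly exponential kernel.** We use three facts from Chapter 7 in [19] and the examples in that book. The function $\log(1+y)$ is a complete Bernstein function. This class is closed under composition. The reciprocal of an unbounded member has the form $\int_{[0,\infty)}(y+u)^{-1}\varrho(du)$ with a positive measure $\varrho$.

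Put $\eta=\log(1+\log2)$, and let $\varrho$ represent $\eta/\log(1+\log(1+y))$ in this way. Let $m$ be the image of $(1+u)^{-1}\varrho(du)$ under $\sigma=(1+u)^{-1}$. Setting $y=1-\xi$ gives
$$U(\xi)=\frac{\eta}{\log(1+\log(2-\xi))}.$$
Since $U(0)=1$, $m$ is a probability measure. With $\Lambda(\alpha)=1+\log(2+1/\alpha)$ we obtain

$$\psi'(t)=2t-t\exp\big(e^{\eta/t^2}-1\big), \tag{14}$$

$$T'(\alpha)=\frac{\eta}{\alpha(1+2\alpha)\,\Lambda(\alpha)\log^2\Lambda(\alpha)}. \tag{15}$$

**A discrete kernel.** For $p\ge1$ and an integer $I\ge1$, let $m$ have the atoms

$$\sigma_i=\frac{4^{-i}}p\quad(0\le i\le I),\qquad m(\{\sigma_i\})=2^{-i-1}\quad(i<I),\qquad m(\{\sigma_I\})=2^{-I}. \tag{16}$$

All integrals in the algorithm are then finite sums. Keeping a single term of $T'$ gives

$$T'(\alpha)\ge\frac{m(\{\sigma_i\})}{4\sigma_i}\ge\frac{2^ip}8\qquad\text{for }\alpha\le\sigma_i. \tag{17}$$

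## 6 Analysis of the Algorithm

In this section we fix a strictly feasible pair $(x,s)$, a number $\mu>0$ and a splitting of value $V$. Define

$$G=G(\alpha)=\frac{\alpha\langle x,b\rangle}{1+\alpha}+\int\frac{\alpha\,w_\sigma}{\sigma(\sigma+\alpha)}\,dm .$$

Since $\sigma\le1$ and $\alpha\le1$,

$$G\ge\frac{\alpha}{1+\alpha}V\ge\frac\alpha2V. \tag{18}$$

The following estimate is the core of the analysis. It does not require any $z_\sigma$ to be close to $-\nabla F(x)$.

**Theorem 7** *If (8) holds, then $(x^+,s^+)$ is strictly feasible and (10) is a splitting of $(x^+,s^+,\mu)$. Its value satisfies*

$$V^+\le V-D,\qquad\text{where}\quad D=G+\tfrac29A\delta^2 .$$

*Proof* By (7) and (8), $\|\Delta x\|_x\le\delta\le\frac14$. Hence $x^+\in\operatorname{int}\mathcal K$. By (6) and (9), $x^+\in\mathcal X$ and $s^+-S(x^+)\in\mathcal X_0^\perp$.

We first verify the equation in (2). We have $\kappa\int\beta_\sigma(1-\beta_\sigma)\,dm=\kappa\alpha T'=T$, and so

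$$\int\beta_\sigma y_\sigma\,dm=T\big(\rho-\nabla F(x^+)\big)=-T\nabla F(x)-TH(x)\Delta x+\frac R\mu .$$

Using (5) and (6), we obtain

$$b^++\int z_\sigma^+\,dm=\frac s\mu-\alpha g-TH(x)\Delta x+\frac R\mu=\frac{s^+}\mu .$$

Next we bound $\Omega(x^+,z_\sigma^+)$. Lemma 2(iv), Lemma 1(ii) and (1) give

$$\|\rho\|_{x^+}^*\le\frac{16}9\|\Delta x\|_x^2+\frac{4L}3\,\frac{\langle\Delta x,\Delta s\rangle}{\mu T}\le\frac{16}9L\delta^2 .$$

By (8), $\kappa\|\rho\|_{x^+}^*\le\frac19$. Lemma 2(ii) now shows that $y_\sigma\in\operatorname{int}\mathcal K^*$ and

$$\Omega(x^+,y_\sigma)\le\frac9{16}\Big(\frac{16}9\kappa(1-\beta_\sigma)L\delta^2\Big)^2\le\frac19\kappa(1-\beta_\sigma)^2\delta^2,$$

where the last step uses (8) again. By Lemma 1(ii),

$$\begin{aligned}
\Omega(x^+,z_\sigma)&=\Omega(x,z_\sigma)+\langle d_\sigma,\Delta x\rangle+F(x^+)-F(x)-\langle\nabla F(x),\Delta x\rangle\\
&\le w_\sigma+\langle d_\sigma,\Delta x\rangle+\tfrac23\delta^2 .
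\end{aligned}$$

By convexity, $z_\sigma^+\in\operatorname{int}\mathcal K^*$ and $\Omega(x^+,z_\sigma^+)\le w_\sigma^+$.

Finally we estimate the value. Note that

$$\frac{1-\beta_\sigma}\sigma=\frac1{\sigma+\alpha},\qquad \kappa\int\frac{\beta_\sigma(1-\beta_\sigma)^2}\sigma\,dm\le\kappa T'=A .$$

Therefore

$$V^+\le\frac{\langle x,b\rangle}{1+\alpha}+\int\frac{w_\sigma}{\sigma+\alpha}\,dm+\langle g,\Delta x\rangle+\Big(\frac23+\frac19\Big)A\delta^2 .$$

The first two terms add up to $V-G$, and the third equals $-A\delta^2$ by (7). This proves the bound. Thus (10) is a splitting, and it follows that $s^+\in\operatorname{int}\mathcal K^*$. □

The next lemma shows that a step is accepted once $T'(\alpha)$ is large enough.

**Lemma 8** *If $T'(\alpha)\ge64L^2V$, then (8) holds.*

*Proof* By Lemma 2(i), Lemma 2(iii) and the Cauchy–Schwarz inequality,

$$\|g\|_x^*\le\langle x,b\rangle+\int\frac{w_\sigma+\sqrt{2w_\sigma}}{\sigma+\alpha}\,dm\le V+\sqrt{2AV}.$$

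From (7), $A\delta^2\le\|g\|_x^*\,\delta$. The hypothesis says that $V/A\le1/(64L^2\kappa)$. Hence

$$\delta\le\frac VA+\sqrt{\frac{2V}A}\le\Big(\frac1{64}+\frac{\sqrt2}8\Big)\frac1{L\sqrt\kappa}<\frac1{4L\sqrt\kappa}.\qquad\square$$

The bound (18) is weak when $\alpha$ is small. However, $\alpha$ becomes small only through rejections, and a rejection guarantees a large decrease at the next accepted step.

**Lemma 9** *Let $\alpha\le\frac12$, and suppose that (8) fails for the parameter $2\alpha$. Then the quantity $D$ belonging to $\alpha$ satisfies*

$$D\ge\frac{T'(2\alpha)}{2^{11}L^2}.$$

*Proof* Since $A\ge T'(\alpha)\ge T'(2\alpha)$, we may assume that $D\le A$. A hat marks the quantities belonging to $2\alpha$. Thus $A/2\le\hat A\le A$ and $\hat T\ge T$.

We first compare the right-hand sides. Let $k_\sigma=\frac1{\sigma+\alpha}-\frac1{\sigma+2\alpha}$. Then

$$g-\hat g=k_1b+\int k_\sigma d_\sigma\,dm,\qquad 0\le k_\sigma\le\frac\alpha{\sigma(\sigma+\alpha)},\qquad\int k_\sigma\,dm=A-\hat A\le\frac A2 .$$

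Lemma 2(i), Lemma 2(iii) and the Cauchy–Schwarz inequality give

$$\|g-\hat g\|_x^*\le G+\sqrt{AG}\le2\sqrt{AG}, \tag{19}$$

because $G\le D\le A$.

Next we compare the solutions. The formula

$$|(h,h')|^2=\|h\|_x^2+\frac{\langle h,h'\rangle}{\mu T}$$

defines a seminorm on $\mathcal L_x$. It satisfies $\delta=|(\Delta x,\Delta s)|$ and $\hat\delta\le|(\Delta\hat x,\Delta\hat s)|$. Put
$$(h,h')=\tfrac12(\Delta\hat x,\Delta\hat s)-(\Delta x,\Delta s)\in\mathcal L_x.$$
Divide the two Newton equations by $2\alpha$ and $\alpha$, respectively, and subtract. This gives

$$2\hat AH(x)h+\frac{h'}{\alpha\mu}=g-\hat g-(2\hat A-A)H(x)\Delta x .$$

Pair this equation with $h$, and use $T=\alpha A$ and $0\le2\hat A-A\le A$. We get

$$A|(h,h')|^2\le|(h,h')|\big(\|g-\hat g\|_x^*+A\delta\big).$$

Together with (19), this yields

$$\hat\delta\le2|(h,h')|+2\delta\le4\delta+4\sqrt{G/A}.$$

By the Cauchy–Schwarz inequality,
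$$\hat\delta^2\le(72+16)\Big(\frac29\delta^2+\frac GA\Big)=\frac{88D}A.$$
On the other hand, the failure of (8) at $2\alpha$ means that

$$\hat\delta^2>\frac{T'(2\alpha)}{16L^2\hat A}\ge\frac{T'(2\alpha)}{16L^2A}.$$

The claim follows, since $16\cdot88<2^{11}$. □

## 7 Iteration Complexity

Throughout this section, $\mathcal K$ is any proper cone, $F$ is any $\nu$-logarithmically homogeneous self-concordant barrier for it, and $S$ is monotone and satisfies (1). We assume that $(x^0,s^0)\in\mathcal N(\gamma)$ and $0<\epsilon<\langle x^0,s^0\rangle$. Put

$$N=L^2\tau=\frac{L^2\nu}\gamma,\qquad J=\Big\lceil\frac1\theta\log\frac{6\langle x^0,s^0\rangle}\epsilon\Big\rceil .$$

The kernel enters through one growth condition: there are $\alpha_0\in(0,1]$ and $\chi>0$ such that

$$T'(2^{-j}\alpha_0)\ge\min\Big\{(j+1)\chi,\ \frac{384N}{1-\theta}\Big\},\qquad j=0,1,2,\dots \tag{20}$$

The second term in the minimum equals $64L^2\bar V$. The algorithm does not use $\alpha_0$ or $\chi$.

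**Lemma 10** *Assume (20). An outer iteration that is entered with $V\le2\tau$ ends after at most*

$$Q=\frac1{1-\theta}\Big(\frac{26}{\alpha_0}+\frac{2^{15}N}\chi\Big)$$

*inner iterations.*

*Proof* Choose an integer $k\ge0$ with $\alpha_1:=2^{-k}\in(\alpha_0/2,\alpha_0]$. Since $T'$ decreases, (20) also holds with $\alpha_1$ in place of $\alpha_0$.

By Lemma 6 and Theorem 7, the value $V$ is at most $\bar V$ after the update of $\mu$. It does not increase during the inner loop, and it is nonnegative. By (20) and Lemma 8, every run of consecutive rejections is finite. A rejection changes nothing except $\alpha$, so each such run is followed by an accepted step.

Consider the inner iterations up to any accepted step. Let $a_1$ and $a_2$ count the accepted steps with $\alpha\ge\alpha_1$ and with $\alpha<\alpha_1$, respectively. Let $r_1$ and $r_2$ count the rejected steps with $\alpha>\alpha_1$ and with $\alpha\le\alpha_1$, respectively.

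Write $\alpha=2^{-i}$, so that initially $i=0$. The number $\max\{i-k,0\}$ rises by one at the steps counted by $r_2$, falls by one at those counted by $a_2$, and is otherwise unchanged. The number $\min\{i,k\}$ rises by one at the steps counted by $r_1$, falls by at most one at those counted by $a_1$, and is otherwise unchanged. Hence

$$a_2\le r_2,\qquad r_1\le a_1+k .$$

Every step counted by $a_1$ starts with $V>2\tau$. By Theorem 7 and (18), it decreases $V$ by at least $\alpha_1\tau$. Thus $a_1\le\bar V/(\alpha_1\tau)$.

Now take a maximal run of rejections that contributes $u\ge1$ to $r_2$. Its last rejection occurs at $2^{-j}\alpha_1$ with $j\ge u-1$. Lemma 8 gives $T'(2^{-j}\alpha_1)<64L^2\bar V$, so (20) forces $T'(2^{-j}\alpha_1)\ge u\chi$. By Lemma 9 and Theorem 7, the accepted step that follows decreases $V$ by at least $u\chi/(2^{11}L^2)$. Summing over the runs gives $r_2\le2^{11}L^2\bar V/\chi$.

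The number of inner iterations is therefore at most

$$k+2a_1+2r_2\le k+\frac{12}{(1-\theta)\alpha_1}+\frac{6\cdot2^{12}N}{(1-\theta)\chi}\le Q,$$

because $k\le1/\alpha_1\le2/\alpha_0$. □

**Theorem 11** *If $m$ satisfies (20), then all iterates are strictly feasible, and the algorithm returns an $\epsilon$-solution after solving at most $QJ$ Newton systems.*

*Proof* The initial splitting has value $\tau-\nu\le2\tau$. By Lemma 10 and induction, each outer iteration ends with $V\le2\tau$ after at most $Q$ inner iterations. Strict feasibility follows from Theorem 7. After $i$ outer iterations, Lemma 6 gives
$$\langle x,s\rangle\le6\tau\mu=6(1-\theta)^i\langle x^0,s^0\rangle,$$
and this is at most $\epsilon$ for $i=J$. □

We can now state the main result.

**Theorem 12** *Use the discrete kernel (16) with $p=\sqrt N$ and $I=\lceil\log_2(3072\,p/(1-\theta))\rceil$. Under the assumptions of this section, the algorithm returns an $\epsilon$-solution of (CP) after solving at most*

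$$\frac{2^{20}L}{1-\theta}\sqrt{\frac\nu\gamma}\ \Big\lceil\frac1\theta\log\frac{6\langle x^0,s^0\rangle}\epsilon\Big\rceil$$

*Newton systems. In particular, for monotone affine $S$ and fixed $\theta$ and $\gamma$, this number is*

$$O\Big(\sqrt\nu\,\log\frac{6\langle x^0,s^0\rangle}\epsilon\Big).$$

*Without the optional step, the algorithm accesses the cone only through $\nabla F$ and $\nabla^2F$ at the iterates, and its splitting consists of $I+2$ vectors and $I+1$ numbers.*

*Proof* Take $\alpha_0=1/p$, and apply (17) with $i=\min\{\lfloor j/2\rfloor,I\}$. If $i=\lfloor j/2\rfloor$, then $2^i\ge(j+1)/2$, so $T'(2^{-j}\alpha_0)\ge(j+1)p/16$. If $i=I$, then $T'(2^{-j}\alpha_0)\ge2^Ip/8\ge384N/(1-\theta)$. Hence (20) holds with $\chi=p/16$, and

$$Q=\frac{(26+2^{19})\sqrt N}{1-\theta}.$$

The bound follows from Theorem 11. The last assertion is read off from (4)–(10). □

The other two families give the remaining entries of Table 1. For them, the algorithm also has to evaluate one-dimensional integrals with respect to $m$.

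**Theorem 13** *Under the assumptions of this section, let $\theta$ be fixed and $N\ge16$. The algorithm returns an $\epsilon$-solution, and the number of Newton systems it solves is:*

(i) *$O(\sqrt N\,J)$ for the kernel (12) with $p=\sqrt N$ and $q=3$;*

(ii) *$O\big(\sqrt q\,N^{(q+1)/(2q)}J\big)$ for the self-regular kernel (12) with $p=1$ and $q\ge2$, which is $O(\sqrt{N\log N}\,J)$ for $q=\log N$;*

(iii) *$O\big(\sqrt{N\log N}\,(\log\log N)\,J\big)$ for the doubly exponential kernel (14).*

*The implied constants depend only on $\theta$.*

*Proof* In each case we verify (20) and apply Theorem 11. We use the inequality $2^{j/3}\ge(j+1)/2$, valid for all integers $j\ge0$.

(i) Here $a=\frac12$. With $\alpha_0=1/p$, (13) gives $T'(2^{-j}\alpha_0)\ge2^{j/2}p/8$. So we may take $\chi=p/16$, and $Q=O(\sqrt N)$.

(ii) Here $a\le\frac23$. Let $\alpha_0=(a/N)^{1/(2-a)}$, so that $a\alpha_0^{a-1}=N\alpha_0$. By (13), $T'(2^{-j}\alpha_0)\ge2^{j/3}N\alpha_0/4$, and we may take $\chi=N\alpha_0/8$. Then $Q=O(1/\alpha_0)$, where

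$$\frac1{\alpha_0}=\Big(\frac{(q+1)N}2\Big)^{\frac{q+1}{2q}}=O\Big(\sqrt q\,N^{\frac{q+1}{2q}}\Big).$$

(iii) Let $1/\alpha_0=\sqrt{N\log N}\,\log\log N$ and $\Lambda_0=\Lambda(\alpha_0)$. Then $2\le\Lambda_0=O(\log N)$. We have $\Lambda(2^{-j}\alpha_0)\le(j+1)\Lambda_0\le\Lambda_0^{j+1}$, so (15) gives

$$T'(2^{-j}\alpha_0)\ge\frac{2^j}{(j+1)^3}\cdot\frac\eta{3\alpha_0\Lambda_0\log^2\Lambda_0}.$$

The sequence $2^j/(j+1)^4$ is bounded away from zero. Hence (20) holds with $1/\chi=O(\alpha_0\Lambda_0\log^2\Lambda_0)$. It follows that $N/\chi=O(1/\alpha_0)$, and so $Q=O(1/\alpha_0)$. □

## 8 Conclusion

The barrier functions of the kernels (11) can be defined without eigenvalues, by splitting the dual iterate and charging each part its Fenchel gap. For a suitable kernel, the resulting large-update method has the small-update bound on every proper cone. This holds from any strictly feasible start in a wide neighborhood of fixed width, for monotone linear problems and for monotone nonlinear problems that satisfy (1) with a fixed constant.

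Our bounds count linear systems in exact arithmetic. We have not optimized the constants or tested the method numerically. We have also not decided whether the trigonometric kernel of [8] has the form (11), or whether every eligible kernel admits a similar extension.
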